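# Lengths of inferences from minimum bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complete independence of $n$ variables can be inferred by the semigraphoid axiom from $\binom n2$ elementary statements, one for each pair of variables, and from no fewer. A generating set of this minimum size is constructed whose inference takes at least $2^{n/4-5}$ steps, even if the rules of intersection and composition are also allowed. In particular, an open problem of Matúš has a positive answer. In contrast, every minimum semigraphoid generating set of one independence statement between groups of $p$ and $q$ variables needs at most $2pq$ steps.

## 1. Introduction

For a finite set $N$ let $\mathcal R(N)$ consist of all couples $(ij|K)$, where $ij$ is a two-element subset of $N$ and $K\subseteq N-ij$. A subset of $\mathcal R(N)$ is a *semigraphoid* if it is closed under the rule

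$$(ij|kL),\ (ik|L)\ \Longrightarrow\ (ik|jL),\ (ij|L).$$

One step of inference applies this rule wherever possible. Following [7], $\mathcal L^{(r)}$ is the result of $r$ steps started from $\mathcal L$, the final result is $\mathfrak c(\mathcal L)$, and the number of steps needed is $s_{\mathcal L}$. A step of *strong inference* also applies intersection and composition,

$$(ij|kL),\ (ik|jL)\ \Longleftrightarrow\ (ij|L),\ (ik|L),$$

which hold for regular Gaussian vectors. Its stages and length are denoted by $\mathcal L^{[r]}$ and $\bar s_{\mathcal L}$.

Matúš [7] found a set of $2^{n-2}$ couples over $\widehat n=\{1,\dots,n\}$ with length $2^{n-2}-1$. He asked whether polynomially many couples can have exponential length. No solution seems to have been published; the hardness result of [5] concerns probabilistic implication, not the axioms. Matúš also gave small generating sets, with length at most $n$, for $\mathcal R(\widehat n)$ and for the *elementary semigraphoids*

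$$(I,J|K)_\star=\{(ij|L);\ i\in I,\ j\in J,\ K\subseteq L\subseteq IJK-ij\}.$$

This note asks whether *every* smallest generating set of these semigraphoids is quick. A set $\mathcal B$ of minimum cardinality with $\mathfrak c(\mathcal B)=\mathcal K$ will be called a *basis* of $\mathcal K$. In both cases a basis has exactly one couple for each pair $ij$ occurring in $\mathcal K$, a format familiar from regular vines [1]. The two answers are opposite.

**Theorem 1.** *For every $n\geqslant3$ there is a basis $\mathcal B$ of $\mathcal R(\widehat n)$, of cardinality $\binom n2$, with $s_{\mathcal B}\geqslant\bar s_{\mathcal B}\geqslant2^{n/4-5}$.*

**Theorem 2.** *Every basis $\mathcal B$ of $(I,J|K)_\star$ has $s_{\mathcal B}\leqslant2|I||J|$.*

Thus the greatest length of a basis of $\mathcal R(\widehat n)$ is $2^{\Theta(n)}$; the constant in the exponent is not determined here. Theorem 1 solves the problem of [7] at once for semigraphoids, graphoids, their duals and compositional graphoids. By [7, Section 7], global semigraphoid inference from the same basis is at most $n$ times shorter.

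Section 3 constructs a basis, and Section 4 shows that a part of it runs through the reflected Gray code. As in [7], the length doubles by copying. Here, however, the copies must be inferred, no pair may be used twice, and the unused pairs must suffice to generate everything. Section 5 keeps the rest of the basis from interfering until the run is over. Theorem 2 is proved in Section 6.

Singletons are identified with elements. Union is written by juxtaposition and is performed before other operations. When a semigraphoid is understood, $I\perp J|K$ means that it contains $(I,J|K)_\star$, and an empty $K$ is dropped. The extended axiom [6, Lemma 3], that $I\perp JK|L$ if and only if $I\perp J|KL$ and $I\perp K|L$, is used without comment. The set $\mathcal L+Z$ arises by adding $Z$ to every conditioning set in $\mathcal L$.

## 2. Bases, traces and faces

Order the sets $I$ and $J$. For each $i\in I$ and $j\in J$ take the couple $(ij|L)$, where $L$ consists of $K$ and the predecessors of $i$ and of $j$. This *standard basis* generates $(I,J|K)_\star$, and does so within $|J|$ steps if $|I|=1$, see [7, Section 6]. Each couple of $(I,J|K)_\star$ belongs to some standard basis.

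The *trace* of $\mathcal L$ on $I$ is $\{(ij|K\cap I);\ (ij|K)\in\mathcal L,\ ij\subseteq I\}$. Two simple facts will be used repeatedly.

(A) *If $I\perp J|K$, $ijL\subseteq I$ and $J'\subseteq J$, then $i\perp j|LK$ is equivalent to $i\perp j|LJ'K$.*

Indeed, $i\perp J'|LK$ and $i\perp J'|jLK$ hold, so both statements are equivalent to $i\perp jJ'|LK$. An immediate consequence is

(B) *Let $\mathcal L\subseteq\mathcal R(IJ)$ and $I\perp J$ in $\mathfrak c(\mathcal L)$. If the traces of $\mathcal L$ on $I$ and $J$ generate $\mathcal R(I)$ and $\mathcal R(J)$, then $\mathcal L$ generates $\mathcal R(IJ)$.*

For example, take a standard basis of $(k,\widehat{k-1}|\emptyset)_\star$ for each $2\leqslant k\leqslant n$. By induction their union reaches $\mathcal R(\widehat k)$ within $k$ steps. None of the rules creates a new pair $ij$. Hence this union is a basis, and the bases of $\mathcal R(N)$ are precisely the generating sets with one couple for each pair.

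The intervals $[A,B]=\{S;\ A\subseteq S\subseteq B\}$ are the faces of the cube $2^N$, and $[K,iK]$ is an edge in direction $i$. As in [3], a couple $(ij|K)$ is viewed as the square $[K,ijK]$. Its four edges are its *sides*. Two distinct couples *touch* if they have a common side. They then belong to a four-element set $(i,jk|L)_\star$, and strong inference adds the other two members. These lie in every face containing the first two.

## 3. A sequence of bases

Fix $m\geqslant2$ and take elements $a,b$ and $m$ disjoint *digits* $D_k=x_ku_ky_kv_k$. Each digit is ordered cyclically as written, and $i^+$, $i^-$ denote the successor and predecessor of $i$. Put

$$T_k=D_1\dots D_k,\qquad T=T_m,\qquad H_k=x_{k+1}y_{k+1}\dots x_my_m,$$

and let $G_1=\emptyset$ and $G_k=x_1\dots x_{k-2}y_{k-1}$ for $k\geqslant2$. When $k$ is fixed, the index is omitted, and $T'=T_{k-1}$, $B=T'-G$.

The set $\mathcal B_m$ contains $(ab|x_1\dots x_m)$ and, for each $1\leqslant k\leqslant m$,

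1. the couples $(ai|i^+G)$ and $(bi|ai^-GH)$ for $i\in D$;
2. a standard basis of $(xy,T'|a)_\star$;
3. the couples $(xu|G)$, $(uy|G)$, $(yv|G)$, $(xy|abuGH)$, $(uv|abyGH)$, $(xv|abuyGH)$;
4. standard bases of $(uv,G|\emptyset)_\star$ and $(uv,B|abxyGH)_\star$.

Every pair in $abT$ occurs exactly once. We show that *$\mathcal B_m$ is a basis of $\mathcal R(abT)$*.

Item 2 for the digits above $k$ gives

$$H_k\perp T_k\,|\,a.\tag{1}$$

By (A), a statement within $T_k$ may therefore be conditioned on $a$ or on $aH$ interchangeably.

From $(ax|uG)$ and $(xu|G)$ one gets $(ax|G)$ and $(xu|aG)$. Hence $(xu|aGH)$ holds, and together with $(bu|axGH)$ it gives $(bu|aGH)$. Going around the digit with item 1, backwards for $a$ and forwards for $b$, yields

$$a\perp S\,|\,G\quad\text{and}\quad b\perp S\,|\,aGH\tag{2}$$

for each of the four sets $S=ii^+$.

Suppose that (2) holds for $iL$ and $jL$, and that $(ij|abLGH)$ is available. This couple and $(bi|aLGH)$ give $(bi|ajLGH)$ and $(ij|aLGH)$. Then $(ij|aLG)$ and $(ai|LG)$ give $(ai|jLG)$. So (2) holds for $ijL$. The last three couples of item 3 thus extend (2) to $xuy$, to $uyv$, and finally to $D$.

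Next we prove by induction on $k$ that

$$a\perp T_k\quad\text{and}\quad b\perp T_k\,|\,aH_k.\tag{3}$$

The case $k=0$ is void. The induction hypothesis and item 2 give $axy\perp T'$ and $bxy\perp T'|aH$. Combined with (2) for $S=xy$, these give

$$a\perp xyT'\quad\text{and}\quad b\perp xyT'\,|\,aH.$$

By (2) and item 4, $uv\perp bB|axyGH$. This contains $b\perp uv|axyT'H$. It also implies $uv\perp B|axyG$, which together with $uv\perp a|xyG$ gives $a\perp uv|xyT'$. Now (3) follows.

By (1) and (3), $abH_k\perp T_k$. So (A) allows $a$, $b$ and $H$ to be deleted from the conditioning sets in items 2–4. Item 3 then says that $x\perp uyv|G$, $u\perp yv|G$ and $y\perp v|G$, whence $uv\perp xy|G$. Item 4 turns this into $uv\perp xyT'$, and item 2 gives $D\perp T'$. Now $G$ can be deleted from item 3 as well, so $\mathcal R(D)$ is generated. By (A) and induction, $\mathcal R(T)$ is generated. Since $ab\perp T$, fact (B) completes the proof.

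## 4. Long inference from a part of a basis

Let $\mathcal L_m\subseteq\mathcal B_m$ consist of $(ab|x_1\dots x_m)$ and items 1 and 2, except for the couple with the pair $by_m$. Put $W=G_mu_m$. This section proves

(C) *The couple $(ab|W)$ belongs to $\mathfrak c(\mathcal L_m)$, but for $r=2^{m-1}-2$ no couple of $\mathcal L_m^{[r]}$ has the side $[W,bW]$.*

A *state* is a set consisting of one element of $x_ky_k$ for each $k$. Join two states if they differ only in the $k$-th digit and meet $T_{k-1}$ in $G_k$. The resulting graph is the Gray code path from $x_1\dots x_m$ to $G_{m+1}$: inductively, it consists of two copies of the previous path joined at their ends $G_m$. The state $G_mx_m$ has distance $2^{m-1}-1$ from the start.

For $i\in D_k$ and $Z\subseteq H_k$ call

$$[\,i^+G_kZ,\ ii^+G_kZ\,]\quad\text{and}\quad[\,i^-G_kZ,\ ii^-G_kZ\,]$$

a *basic $a$-edge* and a *basic $b$-edge* of $2^T$, respectively. Statement (1) holds in $\mathfrak c(\mathcal L_m)$. With item 1 it gives $i\perp aH_k|i^+G_k$ and, unless $i=y_m$, also $i\perp bH_k|ai^-G_k$.

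Now $(ab|iK)$ and $(ai|K)$ imply $(ab|K)$, while $(ab|K)$ and $(bi|aK)$ imply $(ab|iK)$. So the conditioning set of $ab$ can move down basic $a$-edges, and up basic $b$-edges in directions other than $y_m$. In a state whose lower digits form $G_k$, the digit $k<m$ can therefore advance along the cycle

$$x,\ xu,\ u,\ uy,\ y,\ yv,\ v,\ vx.\tag{4}$$

The conditioning set follows the Gray code to $G_mx_m$, and two more moves bring it to $W$. This is the first half of (C).

For the second half we enclose everything else that can be inferred in a strongly closed set. Call the elements $u_k,v_k$ *guards*. For $S\subseteq T$ let $F(S)=H_k$, where $k$ is the greatest index of a guard in $S$, or $k=0$ if there is none. The set $F(S)$ contains no guards, and it can only shrink when $S$ grows.

For a lower end $V$ of a basic $a$-edge, let $U_V$ be the set of directions of all basic $a$-edges with this lower end. Let $\Gamma_a$ consist of the edges of all faces $[V,VU_V]$. Define $\Gamma_b$ in the same way from the basic $b$-edges. These graphs have three properties.

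(i) *The faces forming $\Gamma_a$ are disjoint, and so are those forming $\Gamma_b$.* A lower end $V$ contains no set $ii^+$. In the case of $\Gamma_a$, an element $i\in U_V\cap D_k$ satisfies $V\cap D_k=i^+$. So $V$ is recovered from any vertex of its face by deleting $i$ from each set $ii^+$ in that vertex. The case of $\Gamma_b$ is symmetric.

(ii) *The two graphs have no common edge.* For an edge $[K,iK]$ with $i\in D_k$, the set $K\cap D_k$ is $i^+$ in $\Gamma_a$ and $i^-$ in $\Gamma_b$.

(iii) *If $[K,iK]$ is in one of the graphs, then $i\notin F(iK)$, and the edge stays in that graph when an element of $F(iK)$ is added to or removed from $K$.* For a basic edge this is clear, since $F(iK)=H_k$. In general $iK=VU$ with $i\in U\subseteq U_V$, and $F(VU)\subseteq F(Vj)$ for all $j\in U$. Thus $F(VU)$ misses $U$, and the change carries all the edges $[V,Vj]$, $j\in U$, to basic edges.

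Let $\mathcal N$ consist of the couples

$$\begin{array}{ll}
(ij|aK)&\text{for all edges }[K,iK]\text{ of }2^T,\\
(ai|K),\ (ai|bK),\ (ij|K)&\text{for }[K,iK]\in\Gamma_a,\\
(bi|K),\ (bi|aK),\ (ij|abK)&\text{for }[K,iK]\in\Gamma_b,
\end{array}$$

where $j$ runs over $F(iK)-iK$. It contains all of $\mathcal L_m$ except the couple with the pair $ab$. To see that $\mathcal N$ is closed under strong inference, consider two of its couples with a common side.

If the side has direction $a$ or $b$, property (i) applies. Otherwise the side is $[KQ,iKQ]$ with $iK\subseteq T$ and $Q\subseteq ab$. Put $F=F(iK)$ and $K_0=K-F$.

Suppose that $i\notin F$. Then both couples lie in $(i,abF|K_0)_\star$. By (ii) and (iii), $\mathcal N$ meets this set in

$$\begin{array}{ll}
(i,aF|K_0)_\star\cup\{(ai|bK_0Z);\ Z\subseteq F\}&\text{if }[K,iK]\in\Gamma_a,\\
(i,bF|aK_0)_\star\cup\{(bi|K_0Z);\ Z\subseteq F\}&\text{if }[K,iK]\in\Gamma_b,\\
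(i,F|aK_0)_\star&\text{otherwise.}
\end{array}$$

A couple in braces touches no other couple in its line. So the two couples lie in an elementary semigraphoid contained in $\mathcal N$, and so do their consequences.

Suppose that $i\in F$, say $i\in x_ly_l$, and put $\Phi=T_{l-1}H_{l-1}-i$. Then $K\subseteq\Phi$. By (iii) and the definition of $F$, both couples have the form $(ij|LQ)$ with $jL\subseteq\Phi$. For $Q=a$ all such couples belong to $\mathcal N$, and for $Q=b$ none does. For $Q=\emptyset$ and $Q=ab$, such a couple belongs to $\mathcal N$ exactly when $[L,jL]$ is in $\Gamma_a$ and $\Gamma_b$, respectively. Property (i) applies again, and $\mathcal N$ is closed.

A couple $(ab|V)$ touches only those couples of $\mathcal N$ that have a pair $ai$ or $bi$ and come from an edge at $V$. The only consequence outside $\mathcal N$ is $(ab|V')$, where $V'$ is the other end of the edge. Therefore

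$$\mathcal L_m^{[r]}\subseteq\mathcal N\cup\{(ab|V);\ V\text{ is within distance }r\text{ of }x_1\dots x_m\text{ in }\Gamma_a\cup\Gamma_b\}.$$

Along a walk from $x_1\dots x_m$, every digit stays on the cycle (4). Round each vertex to a state by replacing $vx,x,xu,u$ with $x$, and $uy,y,yv,v$ with $y$. The rounded state changes only when some digit $k$ moves between $u$ and $uy$, or between $v$ and $vx$. The lower end $V$ of the face used then has a guard in $D_k$. A basic edge has guards only in its own digit, so $U_V$ is a singleton. Thus the edge used is basic, and the lower digits form $G_k$.

Consequently the rounded state moves along the Gray code. As $W$ is rounded to $G_mx_m$, its distance from the start is at least $2^{m-1}-1$. So $(ab|W)\notin\mathcal L_m^{[r]}$ for $r=2^{m-1}-2$. Any other couple with the side $[W,bW]$ would come from an edge of $\Gamma_b$ at $W$. The only such edge has direction $y_m$, and the pair $by_m$ is never inferred. This proves (C).

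## 5. Delayed inference

The couples of $\mathcal B_m-\mathcal L_m$ could shorten the run. The following general assertion removes their influence at the cost of nine elements.

(D) *Let $\mathcal L$ be a subset of a basis $\mathcal B$ of $\mathcal R(N)$. Suppose that $(ab|W)\in\mathfrak c(\mathcal L)$ and that no couple of $\mathcal L^{[r]}$ has the side $[W,bW]$. Then for $n=|N|+9$ there is a basis $\mathcal B'$ of $\mathcal R(\widehat n)$ with $\bar s_{\mathcal B'}\geqslant r+2$.*

The new elements are $c,d,e,f,g,h,g',h',z$. Put $P=abW$, $N_1=Ncdef$ and $M=N_1ghg'h'$. Let $\mathcal S$ consist of $\mathcal L+de$ and the six couples

$$(be|dW),\quad(de|aW),\quad(dz|eP),\quad(ce|dPz),\quad(cf|ePz),\quad(df|cPz).\tag{5}$$

The trace $\mathcal S_1$ of $\mathcal S$ on $N_1$ extends to a basis $\mathcal A$ of $\mathcal R(N_1)$. To obtain it, add the rest of $\mathcal B+de$, a standard basis of $(cdef,N|\emptyset)_\star$ containing $(be|dW)$, and the couples $(cd|\emptyset)$ and $(ef|cd)$. The trace on $cdef$ gives $c\perp d$ and $e\perp cd$, then $c\perp f$, and then $f\perp cde$. So (B) applies.

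Put $X=Pfhh'$ and $Y=M-dX$. The set $\mathcal B'$ consists of standard bases of $(z,X|\emptyset)_\star$ and $(z,Y|dX)_\star$ and of the twelve rows below. In rows 2, 5, 7 and 8 a standard basis is meant. The right part of each row describes a face containing its couples, where $0$ means absent, $1$ present and $*$ arbitrary.

| row | couples | $g$ | $h$ | $g'$ | $h'$ | $N_1$ | $z$ |
|---|---|---|---|---|---|---|---|
| 1 | $(gg'\mid\emptyset)$ | $*$ | 0 | $*$ | 0 | 0 | 0 |
| 2 | $(g,N_1\mid g'z)_\star$ | $*$ | 0 | 1 | 0 | $*$ | 1 |
| 3 | $(gh'\mid g'N_1)$ | $*$ | 0 | 1 | $*$ | 1 | 0 |
| 4 | $(hg'\mid gz)$ | 1 | $*$ | $*$ | 0 | 0 | 1 |
| 5 | $(h,N_1\mid gg')_\star$ | 1 | $*$ | 1 | 0 | $*$ | 0 |
| 6 | $(hh'\mid gg'N_1z)$ | 1 | $*$ | 1 | $*$ | 1 | 1 |
| 7 | $(h',N_1\mid g)_\star$ | 1 | 0 | 0 | $*$ | $*$ | 0 |
| 8 | $(g',N_1\mid gh'z)_\star$ | 1 | 0 | $*$ | 1 | $*$ | 1 |
| 9 | $(gh\mid N_1)$ | $*$ | $*$ | 0 | 0 | 1 | 0 |
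| 10 | $(g'h'\mid N_1z)$ | 0 | 0 | $*$ | $*$ | 1 | 1 |
| 11 | $(\mathcal A-\mathcal S_1)+gh$ | 1 | 1 | 0 | 0 | $*$ | 0 |
| 12 | $\mathcal S+hh'$ | 0 | 1 | 0 | 1 | $*$ | $*$ |

Every pair in $Mz$ occurs exactly once. To see that $\mathcal B'$ is a basis, work first in row 12 and omit $hh'$. Starting from $(ab|deW)$, the couples (5) yield in turn

$$(be|adW),\quad(de|P),\quad(de|Pz),\quad(ce|Pz),\quad(cf|Pz),\quad(df|Pz).$$

The third step also gives $(dz|P)$, which combines with the last couple to give $(dz|fP)$. With $hh'$ restored this is $(dz|X)$, and therefore $z\perp M$.

In the trace on $M$, rows 1–6 give $gh\perp g'h'N_1$. In the trace on $g'h'N_1$, rows 7 and 8 give $g'h'\perp N_1$. The traces on $gh$ and $g'h'$ are supplied by rows 9 and 10, and the trace on $N_1$ is $\mathcal A$. Three applications of (B) show that $\mathcal B'$ is a basis.

For the lower bound we determine which parts of $\mathcal B'$ can touch. Whenever two rows have a star in the same column, some other column has $0$ in one row and $1$ in the other. So no two of the twelve faces share an edge.

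The two standard bases with $z$ lie in the disjoint faces $C_0=[\emptyset,Xz]$ and $C_1=[dX,Mz]$. Among rows 1–11, only row 1 meets $C_0$ and only row 6 meets $C_1$, each in a single vertex.

It remains to examine the couples of row 12. All except $(de|aW)$ have $c$, $d$ or $e$ in the conditioning set, so they miss $C_0$. All except $(df|cPz)$ lack $d$ or $f$ entirely, so they miss $C_1$. Each exception meets the respective face in a single vertex. If two couples in (5) have a common direction, their conditioning sets differ in an element outside both pairs, so they do not touch. Finally, only $(be|dW)$ among them has a direction in $N$. It touches a couple $(ij|Kde)$ with $ijK\subseteq N$ only if $(ij|K)$ has the side $[W,bW]$.

Induction now shows that for $t\leqslant r+1$ every couple of $\mathcal B'^{[t]}$ is of one of three kinds. It lies in $C_0$, $C_1$ or a face of rows 1–11; or it is one of the couples (5) with $hh'$ added; or it belongs to $\mathcal L^{[t]}+dehh'$. The couple $(dz|X)$ is of none of these kinds, which proves (D).

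To obtain Theorem 1, let $n\geqslant19$ and $m=\lfloor(n-11)/4\rfloor$. By (B), the basis $\mathcal B_m$ extends to a basis over $n-9\geqslant4m+2$ elements. Then (C) and (D) give a basis $\mathcal B'$ of $\mathcal R(\widehat n)$ with

$$s_{\mathcal B'}\geqslant\bar s_{\mathcal B'}\geqslant2^{m-1}\geqslant2^{n/4-5}.$$

For $3\leqslant n\leqslant18$ the bound is less than one and any basis will do.

## 6. Bases of elementary semigraphoids

Kashimura, Sei, Takemura and Tanaka [4] proved that all representations of a semi-elementary imset as a sum of elementary ones are connected by semigraphoid moves. Their theorem does not bound the number of moves. The sweep used below is a quantitative counterpart of their elimination of "rifts". The counting that precedes it is of a kind known for grid orientations [2].

Assume without loss of generality that $K=\emptyset$ and $p=|I|\geqslant q=|J|\geqslant1$. Let $\mathcal B=\{(ij|K_{ij});\ i\in I,\ j\in J\}$ be a basis. For $S\subseteq IJ$ meeting both $I$ and $J$, call $|K_{ij}\cap S|$ the *level* in $S$ of a pair $ij\subseteq S$.

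The couples $(ij|L)$ with $ij\not\subseteq S$ or $|L\cap S|\neq r$ form a semigraphoid. For $0\leqslant r\leqslant|S|-2$ it does not contain $(I,J|\emptyset)_\star$, so each of these levels occurs in $\mathcal B$. For $|S|=3$ this says that exactly one of $j'\in K_{ij}$ and $j\in K_{ij'}$ holds, and similarly with $I$ and $J$ exchanged.

It follows that *level zero occurs exactly once in every $S$*. Indeed, two pairs $ij$ and $i'j'$ of level zero would be disjoint. In $ii'jj'$ the other two pairs would then have level two, and level one would be missing.

An irreflexive relation for which every nonempty subset has exactly one minimal element is a linear order. Hence, for each $i$, the condition $j'\in K_{ij}$ defines a linear order $j'<_ij$ on $J$. Let $B_i^t$ be the set of its first $t$ elements. If $j$ is the next element, write $K_{ij}=A_i^tB_i^t$ with $A_i^t\subseteq I$.

For nonempty $I'\subseteq I$, let $\nu_t$ count the elements $i\in I'$ with $A_i^t\cap I'=\emptyset$. Sum $\xi^{|J'|}$ over all nonempty $J'\subseteq J$, grouped by the pair of level zero in $I'J'$. This gives

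$$(1+\xi)^q-1=\sum_{t=0}^{q-1}\nu_t\,\xi(1+\xi)^{q-1-t}.$$

By linear independence all $\nu_t$ equal one. So $A_i^t$ is the set of predecessors of $i$ in a linear order $\prec_t$ on $I$. Consecutive orders are related as follows.

(E) *If $\prec_{t-1}$ and $\prec_t$ order $i$ and $i'$ differently, then $B_i^t=B_{i'}^t$.*

Colour $j$ red if $i'\in K_{ij}$, and blue otherwise. For red $j$ and blue $j'$, only $i'j$ and $ij'$ can have level zero in $ii'jj'$. The first does so when $j<_{i'}j'$, and the second when $j'<_ij$. Exactly one of these happens, so $<_i$ and $<_{i'}$ agree on differently coloured elements. They therefore have the same sequence of maximal monochromatic blocks. By assumption the colour changes after the $t$-th element of $<_i$, and (E) follows.

Now put

$$\mathcal C_t=\bigcup_{i\in I}\,(i,B_i^t|A_i^{t-1})_\star,\qquad1\leqslant t\leqslant q,$$

so that $\mathcal C_1\subseteq\mathcal B$. Let $R$ be a maximal interval of $\prec_{t-1}$ on which $B_i^t$ has a constant value $B$, and let $A$ be the set of elements preceding $R$. For $j\in B$ and $L\subseteq B-j$, the set $\mathcal C_t$ contains a standard basis of $(R,j|AL)_\star$. Thus $(R,B|A)_\star$ is reached from $\mathcal C_t$ within $p$ steps. For $t=q$ this is all of $(I,J|\emptyset)_\star$.

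Let $t<q$. By (E), an element $i'\notin R$ keeps its position relative to $R$ in $\prec_t$: either $B_{i'}^t\neq B$, or an element with a value different from $B$ separates it from $R$. So $(R,B|A)_\star$ contains $(i,B_i^t|A_i^t)_\star$ for each $i\in R$. Together with the couple $(ij|A_i^tB_i^t)$ of $\mathcal B$, this includes a standard basis of $(i,B_i^{t+1}|A_i^t)_\star$. At most $q$ further steps give $\mathcal C_{t+1}$. Altogether

$$s_{\mathcal B}\leqslant(q-1)(p+q)+p\leqslant2pq,$$

which proves Theorem 2.

The two theorems concern mutual independence of two groups of variables and of $n$ single variables. The intermediate cases are not settled here.

Open problem. *For a fixed number $k\geqslant3$ of groups, is the length of every basis of their mutual independence bounded by a polynomial in the number of variables?*

## References

[1] T. Bedford and R. M. Cooke (2002) Vines – a new graphical model for dependent random variables. *Ann. Statist.* **30** 1031–1068.

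[2] B. Gärtner, W. D. Morris and L. Rüst (2008) Unique sink orientations of grids. *Algorithmica* **51** 200–235.

[3] R. Hemmecke, J. Morton, A. Shiu, B. Sturmfels and O. Wienand (2008) Three counter-examples on semi-graphoids. *Combin. Probab. Comput.* **17** 239–257.

[4] T. Kashimura, T. Sei, A. Takemura and K. Tanaka (2011) Properties of semi-elementary imsets as sums of elementary imsets. arXiv:1105.6027.

[5] M. Makowski (2024) On the complexity of the conditional independence implication problem with bounded cardinalities. arXiv:2408.02550.

[6] F. Matúš (1992) On equivalence of Markov properties over undirected graphs. *J. Applied Probab.* **29** 745–749.

[7] F. Matúš (2002) Lengths of semigraphoid inferences. *Annals of Mathematics and Artificial Intelligence* **35** 287–294.
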